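# Exponential examples for the Goldfarb–Jin algorithm with a larger scaling factor or without arc excess

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum cost network flow algorithm of Goldfarb and Jin takes as its scaling factor the total excess divided by a number $\kappa=\Theta(m+n)$, where $n$ is the number of nodes and $m$ is the number of arcs. It performs $O(\kappa)$ augmentations per phase. We determine how far $\kappa$ can be reduced. For fixed $\varepsilon>0$, their analysis gives a logarithmic number of phases whenever $\kappa\ge(1+\varepsilon)(m+n)$. For $n\le\kappa\le(1-\varepsilon)m$, we construct networks that require $2^{\Omega(n)}$ phases under some order of selecting nodes. For $n\le\kappa\le m/17$, we obtain this bound under every order. The algorithm is also exponential if arc excess is removed and nodes are selected in first-in first-out order. Our networks have multiple arcs, capacities $1$, $5$ and $\infty$, total supply at most $m^2$, and costs of $O(n)$ bits.

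*Keywords:* Minimum cost network flow problem; Excess scaling algorithm; Arc excess; Exponential lower bound

## 1. Introduction

In this paper we show that two natural modifications of the Goldfarb–Jin algorithm [9] for the *minimum cost network flow* problem make it exponential. Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ arcs, multiple arcs being allowed. Arc $(v,w)$ has a cost $c(v,w)$ and an integral or infinite capacity $u(v,w)$. Node $v$ has an integral supply $b(v)$, which is a demand if negative, and $B$ denotes the sum of the positive supplies. The problem is to

$$\text{minimize}\ \sum_{(v,w)\in E}c(v,w)f(v,w)\quad\text{subject to}\quad \sum_{(v,w)\in E}f(v,w)-\sum_{(w,v)\in E}f(w,v)=b(v)\ \ (v\in V),\quad 0\le f\le u.$$

Zadeh [12] showed that the successive shortest path algorithm can take exponential time on this problem. The scaling algorithms of Edmonds and Karp [5] and Orlin [10] are polynomial versions of it (see [1]). Goldfarb and Jin [9] gave a version that needs no transformation of the network. It stores blocked flow on arcs as *arc excess*, a device from [8]. At the start of each phase it sets the scaling factor $\Delta$ to the total excess divided by $\kappa=4m+2n$. (They write $2(m+n)$, with reverse arcs counted in $m$.) For integral costs, much faster algorithms based on continuous optimization are now available [3,11].

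A phase of the Goldfarb–Jin algorithm solves $O(\kappa)$ shortest path problems, and any $\kappa\ge n$ preserves the guarantee that every phase has an augmentation. The obvious way to improve the algorithm on dense networks is therefore to take $\kappa=O(n)$, in the hope that most arcs do not block in most phases. The obvious way to simplify it is to keep all excess at the nodes, as preflow algorithms for the maximum flow problem do [2,7]. We prove that both changes fail.

- If $n\le\kappa\le m/17$, the algorithm can be forced to perform $2^{\Omega(n)}$ phases whatever nodes and shortest paths it selects (Theorem 1).
- If $n\le\kappa\le(1-\varepsilon)m$ for a fixed $\varepsilon>0$, it can perform $2^{\Omega(n)}$ phases for a suitable selection of nodes (Theorem 2). For $n=o(m)$ this is asymptotically sharp, because the analysis in [9] applies to $\kappa\ge(1+\varepsilon)(m+n)$. In particular, multiplying the scaling factor of [9] by five already makes the worst case exponential.
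- With the original scaling factor, no arc excess and first-in first-out selection, a single phase can have $2^{\Omega(n)}$ augmentations, even though $m$ and $B$ are $O(n)$ (Theorem 3).

The closest earlier examples that we know are Zadeh's networks and the counting gadget of Disser and Skutella [4]. In those, every augmentation delivers flow to the sink, so $B$ must be exponential. In ours, $B\le m^2$, so the unscaled successive shortest path algorithm is polynomial on them, while the modified scaling algorithms run for exponential time before delivering anything. Our networks consist of a binary counter and a *sponge*, which converts the excess outside the counter into arc excess in every phase. The general idea of combining a counter with a delaying device appears in Friedmann's lower bound for strategy improvement [6].

## 2. Preliminaries

We need the algorithm only for networks that satisfy the following.

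**Assumption 1.** All costs are nonnegative, and only one node $t$ has a demand.

Let $G_f$ be the residual graph of $f$, with residual capacities $u_f$ and with costs as arc lengths. Paths are always simple. The algorithm keeps an excess $e(v)$ at each node and an excess $e(v,w)$ on each arc and reverse arc. A node is *active* if $e(v)\ge\Delta$. We omit the dual variables, which do not affect which paths are shortest.

```
Algorithm GJ(κ)
begin
  set f ← 0, e(v) ← b(v) for all v, and all arc excesses to 0;
  while the total positive excess X is nonzero do begin {phase}
    set Δ ← max{1, ⌊X/κ⌋};
    while there is an active node do begin {augmentation}
      select an active node v and a shortest path from v to t in G_f;
      while v ≠ t and v is active do begin {push}
        let (v,w) be the next arc of the path;
        move Δ units from e(v) to e(v,w);
        send δ = min{u_f(v,w), e(v,w)} units of flow along (v,w);
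        move δ units from e(v,w) to e(w,v);
        move min{e(w,v), Δ} units from e(w,v) to e(w);
        set v ← w;
      end;
    end;
    move every arc excess e(v,w) to e(v);
  end;
end.
```

**Lemma 1** (Goldfarb and Jin [9]). *The graph $G_f$ never has a negative cycle, and $e(v,w)+e(w,v)<\Delta$ after every push. A phase that starts with total excess $X$ has at most $X/\Delta$ augmentations.*

A phase therefore has at most $2\kappa$ augmentations and leaves less than $(m+n)\Delta$ units of excess, and a phase with $\Delta=1$ is the last. Hence, for fixed $\varepsilon>0$ and $\kappa\ge(1+\varepsilon)(m+n)$, there are $O(\log(2+B/\kappa))$ phases.

Each of our networks is built for a prescribed integer $\Delta\ge6$. Its arcs are either *thick* (uncapacitated) or *thin* (of capacity 1 or 5), and a reverse arc is classed with its original. In the phases that concern us, the flow on a thick arc is a multiple of $\Delta$, a thin arc is empty or saturated, and no thin arc is used twice in a phase.

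A push on a thick arc then carries exactly $\Delta$ units, which we call a *token*, to the next node. A push on a thin arc $(v,w)$ of capacity $u$ *reverses* that arc in $G_f$ and delivers $u$ units to $w$. The other $\Delta-u$ units become arc excess and return to $v$ when the phase ends.

We give every node, as part of its supply, a *reserve* equal to the total capacity of the thin arcs leaving it. The $u$ units above are regarded as passing from the reserve of $v$ to that of $w$. The reserve of a node thus always equals the capacity of the thin arcs leaving it in $G_f$. A token that reverses a thin arc stays intact at the tail of that arc, but is *stopped* until the next phase. Except at the helpers defined below, the thin arcs incident to a node will have total capacity less than $\Delta$. Such a node is active exactly when it holds a token that is not stopped.

To ensure feasibility, we join every node with a positive supply to $t$ by a thick *overflow arc*, whose cost exceeds $2n$ times the largest absolute value of the other costs. Unless stated otherwise, our augmentations start at nodes that have another path to $t$, so we ignore these arcs. We also use negative costs freely. Our networks are acyclic, so a change of node potentials restores Assumption 1 without changing any shortest path.

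## 3. The counter

Fix integers $k\ge1$ and $U\ge2$, and let $U_j=10^jU$. The counter has a start node $s$ and *levels* $j=0,\dots,k-1$. Level $j$ consists of *rails* $x_{j,a}$, nodes $p_{j,a}$ and *helpers* $h_{j,a}$, where the second index is always read modulo 32. The helpers $h_{j,a}$ and $h_{j,a+16}$ are *partners*. We put $x_{k,0}=t$ and omit arcs to $x_{k,a}$ for $a\not\equiv0$. The arcs are as follows.

| Arc | Range | Capacity | Cost |
|---|---|---|---|
| $(s,x_{0,a})$ | all $a$ | $\infty$ | $0$ |
| $(x_{j,2a+1},x_{j+1,a})$ | all $a$ | $\infty$ | $U_j$ |
| $(x_{j,2a},p_{j,a})$ | all $a$ | $\infty$ | $0$ |
| *wake arc* $(p_{j,a},h_{j,a})$ | all $a$ | $5$ | $0$ |
| four *unit arcs* $(h_{j,a},h_{j,a+16})$ | $0\le a<16$ | $1$ | $\pm2U_j,\ \pm(2U_j-1)$ |
| $(h_{j,l+16},x_{j+1,a})$ | $a-3\le l\le a$ | $\infty$ | $2U_j$ |
| $(p_{j,l},x_{j+1,a})$ | $a-3\le l\le a$ | $\infty$ | $5U_j$ |

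The four unit arcs of a pair have the same set of costs after all of them are reversed. In addition to the reserves, $s$ is supplied with one token and each helper with $\Delta-5$ units.

A helper is *awake* if its wake arc is saturated, and *asleep* otherwise. Its reserve is at least 5 in the first case and at most 4 in the second. Helpers will push only on thin arcs, so a helper is active exactly when it is awake and has not yet pushed in the current phase. The *next arc* of an awake helper is the cheapest unit arc leaving it in $G_f$, or its reversed wake arc if there is none.

In each phase the token will cross the levels whose bit is 1 and wake a helper at the first level whose bit is 0. That helper will reverse its unit arcs, preparing them for its partner, and then fall asleep. Accordingly, we say that level $j$ has *count* $\nu$ if:

1. every awake helper of the level is one of $h_{j,\nu-1},h_{j,\nu-2},h_{j,\nu-3}$;
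2. the unit arcs leaving an awake helper are the $i$ most expensive of the four, for some $0\le i\le3$;
3. in a pair with no awake helper, all four unit arcs leave the member whose index lies in $\{\nu,\dots,\nu+15\}$.

Let $G^0$ be the residual graph of the counter without its reversed thick arcs. Given a target node $z$, we say that rail $a$ *leads level $j$ at distance $\lambda$* if $x_{j,a}$ has a unique shortest path to $z$ in $G^0$, this path has length $\lambda$, and every other rail of level $j$ is at distance at least $\lambda+U_j$ from $z$.

**Lemma 2.** *Suppose that rail $a$ leads level $j+1$ at distance $\Lambda$, and that level $j$ has count $\nu\in\{a,a+1\}$. Then rail $a+\nu$ leads level $j$ at distance $\Lambda+(\nu-a)U_j$. If $\nu=a+1$, its shortest path goes directly to $x_{j+1,a}$. If $\nu=a$, it goes through $p_{j,a}$, $h_{j,a}$ and the cheapest unit arc. Moreover, every shortest path to $z$ in $G^0$ from an awake helper of level $j$ begins with the next arc of that helper.*

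**Proof.** Consider a path that starts in level $j$ and ends on first reaching level $j+1$. It has at most one unit arc, of cost at least $-2U_j$, and if it has one, its last arc costs at least $2U_j$. Its length is therefore nonnegative. If it ends at a rail other than $x_{j+1,a}$, any extension of it to $z$ has length at least $\Lambda+10U_j$.

Suppose that it starts at a rail, ends at $x_{j+1,a}$ and is shorter than $2U_j$. Either it is the arc from $x_{j,2a+1}$, of length $U_j$, or it uses a negative unit arc from $h_{j,l}$ to $h_{j,l+16}$ with $a-3\le l\le a$. In the second case it enters $h_{j,l}$ by the wake arc, so $h_{j,l}$ is asleep. The partner is asleep by condition 1, and condition 3 then forces $l=a=\nu$. Conversely, if $\nu=a$, such paths from $x_{j,2a}$ exist, and the one using the cheapest unit arc is the only one of length 0. This proves the assertions about rails.

An awake helper $h_{j,l}$ has $a-3\le l\le a$ and a sleeping partner. Its paths to $x_{j+1,a}$ are one through each unit arc leaving it, with distinct lengths of at most $4U_j$, and one through $p_{j,l}$, of length $5U_j$. The shortest begins with the next arc. □

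For $0\le\sigma<2^k$ with binary digits $\sigma_j$, define

$$a_j(\sigma)=\lfloor\sigma/2^j\rfloor,\qquad \nu_j(\sigma)=a_{j+1}(\sigma)+\sigma_j,\qquad \lambda(\sigma)=\sum_j\sigma_jU_j .$$

Then $a_j=a_{j+1}+\nu_j$. Let $\sigma\ge1$, and let $j$ be the position of the lowest zero digit of $\sigma-1$. In passing from $\sigma-1$ to $\sigma$, $\nu_j$ increases by one, the other $\nu_i$ are unchanged, and

$$\lambda(\sigma)-\lambda(\sigma-1)=U_j-(U_0+\dots+U_{j-1})\ge U. \tag{1}$$

The *trail* $T_\sigma$ is the path $s,\,x_{0,a_0},\dots,x_{j,a_j},\,p_{j,a_{j+1}}$, where $a_i=a_i(\sigma-1)$. We write $p$ for its last node and $h$ for the helper joined to $p$. The trail $T_0$ consists of $s$ alone.

The counter is in *state $\sigma$* if each level $i$ has count $\nu_i(\sigma)$, the token is at the end of $T_\sigma$, and the thick arcs carry flow $\Delta$ on $T_\sigma$ and 0 elsewhere. If $\sigma\ge1$, we also require that $h$ be awake with at least two unit arcs leaving it. Initially the counter is in state 0.

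**Lemma 3.** *In state $\sigma$, let $d$ denote distance to $t$ in $G_f$.*

(a) *We have $d(s)=d(x_{0,\sigma})=\lambda(\sigma)$. Every rail of level 0 other than $x_{0,\sigma}$ and $x_{0,\sigma-1}$ is at distance at least $\lambda(\sigma)+U$.*

(b) *If $\sigma<2^k-1$, the shortest path from the token retraces $T_\sigma$, follows $T_{\sigma+1}$, and continues along the wake arc and the cheapest unit arc.*

(c) *Every shortest path from an awake helper other than $h$ begins with its next arc. The same is true of $h$ if three unit arcs leave it.*

**Proof.** Apply Lemma 2 with target $t$ to levels $k-1,\dots,0$ in turn. Rail $a_i(\sigma)$ leads level $i$, so $G^0$ has a unique shortest path $P$ from $s$ to $t$. It has length $\lambda(\sigma)$ and passes through $x_{0,\sigma}$. If $\sigma<2^k-1$, it begins with $T_{\sigma+1}$ and the two thin arcs in (b). This settles the case $\sigma=0$.

Let $\sigma\ge1$, and take $p$ as the target. The rail preceding $p$ on the trail leads level $j$ at distance 0. Indeed, no other rail of that level can reach $p$, and any indirect path from this rail uses a unit arc into $h$, which has positive cost. Lemma 2 now shows that rail $a_i(\sigma-1)$ leads level $i$ for all $i\le j$.

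Let $\ell(w)$ be the length of the trail from $s$ to a node $w$ on it. Trail arcs are residual in both directions, so $d(w)=d(s)-\ell(w)$. Let $Q$ be a shortest path in $G_f$ from a node $v$ of the counter to $t$. If $Q$ avoids the trail, it is a shortest path in $G^0$. Otherwise, let $w$ and $w'$ be its first and last nodes on the trail.

(i) The trail up to $w'$, followed by the rest of $Q$, is a path in $G^0$ of length $d(s)$. It must be $P$. Since $P$ and the trail have different first arcs, $w'=s$.

(ii) The part of $Q$ up to $w$, followed by the rest of the trail, is a path in $G^0$ of length $d(v)-d(p)$. It is therefore a shortest path to $p$.

By (i), $d(s)=d(x_{0,\sigma})=\lambda(\sigma)$. A rail of level 0 that leads for neither target is at distance at least $\min\{\lambda(\sigma)+U,\ \ell(p)+U+d(p)\}=\lambda(\sigma)+U$. This proves (a).

Only reversed trail arcs enter $s$, lead to an earlier level, or enter a rail from its own level. Hence the reversed trail is the only path from $p$ to $s$, and (b) follows from (i).

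For a helper of level $i<j$, (c) follows from (ii) and Lemma 2 for the two targets. An awake helper of level $i\ge j$ other than $h$ cannot reach the trail, so Lemma 2 for the target $t$ suffices. Finally, suppose that three unit arcs leave $h$, and let $\Lambda=\sum_{i>j}\sigma_iU_i$. The next arc of $h$ begins a path of length $\Lambda+1$. By (1), any path from $h$ that meets the trail has length at least

$$d(p)=\Lambda+U_j-(U_0+\dots+U_{j-1})\ge\Lambda+2 .$$

So the shortest paths from $h$ avoid the trail, and Lemma 2 applies. □

**Lemma 4.** *Suppose that in phases $0,\dots,2^k-2$ the scaling factor is $\Delta$ and no flow enters the counter. Then, whatever nodes and paths are selected, the augmentations that start in the counter in such a phase $\tau$ are the following. The token makes one, called a tick, which changes the state from $\tau$ to $\tau+1$. Each helper that is awake at the start of the phase makes one, which reverses its next arc and stops. In particular, no flow leaves the counter.*

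**Proof.** We use induction on the number of augmentations. By Lemma 3(b), the token moves to the end of $T_{\tau+1}$, where it reverses the wake arc of a helper $h_{j,\nu}$ and is stopped. Here $\nu$ is the count of level $j$. The helper becomes active, so the augmentation goes on to reverse the cheapest unit arc. It ends at the sleeping partner.

By Lemma 3(c), this helper reverses its other unit arcs, in order of cost, in phases $\tau+1,\tau+2,\tau+3$, and restores its wake arc in phase $\tau+4$. State $\tau+1$ ends during phase $\tau+1$. Thus at least two unit arcs leave the helper throughout that state, and three if it is selected in that state, as required. The first three of these augmentations end at the sleeping partner. The last ends at $p_{j,\nu}$, which the token has left and does not revisit until the count is $\nu+32$.

Two wakings at one level are at least two phases apart. Hence $h_{j,\nu-3}$ is asleep when $h_{j,\nu}$ is woken, and the count becomes $\nu+1$. When $h_{j,\nu}$ falls asleep, the count is between $\nu+1$ and $\nu+3$ and all four unit arcs leave $h_{j,\nu+16}$, in agreement with condition 3. □

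## 4. The sponges

If the scaling factor is to remain $\Delta$, about $\kappa$ tokens must be stopped in every phase, and the arcs that stop them must be reusable. We obtain this by letting groups of tokens undo one another's pushes.

Let $\Gamma$ be a loopless multigraph, whose vertices we call *groups*. Each edge $g=\{i,j\}$ has costs $\theta(g,i)=-\theta(g,j)$. A *schedule* assigns to every group $i$ and integer $\tau$ an edge $g(i,\tau)$ incident to $i$. It is periodic in $\tau$, and it assigns each edge alternately, and at distinct times, to its two endpoints.

Given $1\le M<\Delta$, the sponge has a node $y_i$ with $M$ tokens for each group $i$. For each edge $g=\{i,j\}$ it has two *ends* $[g,i]$ and $[g,j]$, which are entered from $y_i$ and $y_j$, respectively, by thick arcs of cost 0. If $g$ is first assigned to $i$ (for $\tau\ge0$), there are $M$ arcs of capacity 1 and cost $\theta(g,i)$ from $[g,i]$ to $[g,j]$.

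When $g=g(i,\tau)$, we say that $i$ *points to* $j$ in phase $\tau$, and call $[g,i]$ the *near end* and $[g,j]$ the *far end*. Thick *exit arcs*, specified below, lead from far ends into one or more counters. We choose $U$ greater than twice the absolute length of any path through the sponge, including its exit arc. This choice need not depend on $M$.

A token of group $i$ makes a *scheduled move* in phase $\tau$ if it returns to $y_i$ (when $\tau>0$), goes to the near end of $g(i,\tau)$ and reverses one thin arc, and the augmentation then stops. As long as all moves are scheduled, group $i$ reverses all $M$ thin arcs of $g(i,\tau)$ in phase $\tau$, and no flow leaves the sponge.

Call an end *occupied* if it holds a token, stopped or not. The arc from $[g,j]$ to $y_j$ is residual only if $[g,j]$ is occupied. A path from $y_i$ out of the sponge therefore consists of zero or more *hops* followed by a *last leg*. A hop goes from some $y_{j'}$ through both ends of an edge $g$ to $y_j$, and requires $[g,j]$ to be occupied. The last leg goes from some $y_j$ through one or both ends of an edge incident to $j$ and then along an exit arc.

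Our first sponge works under every selection rule. Its groups are the integers modulo 32. Define $\psi(l)=4\min\{l,16-l\}$ for $0\le l\le16$, and extend $\psi$ to all integers by $\psi(l+16)=-\psi(l)$. For $0\le l<16$, join $i$ and $i+1$ by an edge $g_{i,l}$ with $\theta(g_{i,l},i)=\psi(l)-16$. Writing $l'=(l+8)\bmod16$, set

$$g(i,\tau)=\begin{cases}g_{i,l}&\text{if }\tau\equiv i+l\pmod{32},\\ g_{i-1,l'}&\text{if }\tau\equiv i+16+l\pmod{32}.\end{cases}$$

The two times at which an edge is assigned differ by $17\pm8$ modulo 32. Consecutive assignments of an edge are thus at least seven phases apart.

Since $\psi$ sums to zero over a period, there are integers $\alpha_i(\sigma)$ with $\alpha_0(\sigma)=0$ and $\alpha_i(\sigma)-\alpha_{i+1}(\sigma)=\psi(\sigma-i)$. Attach one counter as follows. For each $i$, each $\tau$ modulo 32 and each $\sigma$ with $|\sigma-\tau|\le1$, add an exit arc from the far end of $g=g(i,\tau)$ to $x_{0,\sigma}$, of cost

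$$\alpha_i(\sigma)-\theta(g,i)+\tau-\sigma .$$

**Lemma 5.** *Suppose that the scaling factor is $\Delta$ in phases $0,\dots,2^k-2$. Then in these phases all moves in the first sponge are scheduled, whatever nodes and paths are selected.*

**Proof.** We first show that if $g=g(i,\tau)=\{i,j\}$ and $|\sigma-\tau|\le2$, then

$$\theta(g,i)-\alpha_i(\sigma)+\alpha_j(\sigma)\le-4. \tag{2}$$

Since $\psi(l)+\psi(l')=32$, we have $\theta(g,i)=\psi(l)-16$ in both cases of the schedule. The left side of (2) is $\psi(l)-16-\psi(l+\sigma-\tau)$ in the first case and $\psi(l)-16-\psi(l+1+\sigma-\tau)$ in the second. Consecutive values of $\psi$ differ by 4, and (2) follows.

Now select a token of group $i$ in phase $\tau$, and assume that all earlier moves were scheduled. By Lemma 4, the counter is in state $\tau$ or $\tau+1$. The token can reach each of $x_{0,\tau-1},x_{0,\tau},x_{0,\tau+1}$ through $g(i,\tau)$. By Lemma 3(a) and the choice of $U$, any shortest path from the token enters the counter at one of these rails, say $x_{0,\sigma}$.

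If $\tau>0$, the token starts at the near end of $g(i,\tau-1)$. By the seven-phase separation, no thin arc and no exit arc to $x_{0,\sigma}$ leaves this node. The path therefore goes first to $y_i$.

Give $y_j$ and all ends $[g,j]$ the potential $\alpha_j(\sigma)$, and give $x_{0,\sigma}$ the potential 0. Measure each arc by its cost, minus the potential of its tail, plus that of its head. There are three kinds of segments on paths from $y_i$ to $x_{0,\sigma}$.

- A hop to $y_j$ crosses $g(j,\tau-1)$ or $g(j,\tau)$ from the far end to the near end. By (2), it measures at least 4.
- A last leg through one end measures at least $4-1=3$, again by (2).
- A last leg from $y_j$ through both ends uses an edge $g(j,\tau')$ with $|\tau'-\sigma|\le1$, and measures exactly $\tau'-\sigma$.

Hence a single leg of the third kind measures at most 1, and every other path measures at least 3. The legs from $y_i$ with $\tau'<\tau$ are unavailable, because the thin arcs of those edges point the other way. (For $\tau'<0$, this is their initial direction.) The path therefore crosses $g(i,\tau)$. The far end of this edge is unoccupied, by the seven-phase separation, so the augmentation stops there. □

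The first sponge has 16 thin arcs for each token. The second has almost as few as one, but requires a particular selection order. Fix $r\ge2$. The groups are two *hubs* $z_0,z_1$ and two *chains* $v_1,\dots,v_r$ and $w_1,\dots,w_r$. Consecutive members of a chain are joined by an edge of cost 0. This edge is assigned to the member with the higher index in even phases and to the other member in odd phases. There are also four *links*,

$$L_0=\{z_0,v_1\},\quad L_1=\{z_1,v_r\},\quad L_2=\{z_0,w_1\},\quad L_3=\{z_1,w_r\}.$$

The two groups of $L_q$ are joined by edges $g_q$ and $g'_q$, which are assigned in the following phases modulo 4.

| Edge | To the chain member | To the hub |
|---|---|---|
| $g_q$ | $q$ | $q+1$ |
| $g'_q$ | $q+2$ | $q$ |

Each of these edges costs $-1$ in the direction in which it is used in phase $q$. There are $2r+2$ groups and $2r+6$ edges, and every group is assigned exactly one edge in every phase.

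The chains point towards $z_0$ in even phases and towards $z_1$ in odd phases. Two facts follow for a phase $\tau\equiv q\pmod 4$. First, the groups of $L_q$ point to each other, and the pointers from every other group lead eventually to them. Second, no group points to a member of $L_q$ in phase $\tau-1$.

For each $q$, give the groups of $L_q$ rank 0. Give the others the ranks $1,\dots,2r$ in such a way that each points, in phase $q$, to a group of lower rank. Take four counters, with start nodes $s_0,\dots,s_3$ and the common sink $t$. For each $i$ and $q$, add an exit arc from the far end of $g(i,q)$ to $s_q$, whose cost is 20 times the rank of $i$.

In a phase $\tau\equiv q$, we first tick the three counters other than counter $q$. We then move all tokens of the hub of $L_q$, then those of its chain member, and then those of the other groups in order of rank. All remaining augmentations come last.

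**Lemma 6.** *Suppose that the scaling factor is $\Delta$ in phases $0,\dots,2^k-2$. Then, under this order, all moves in the second sponge in these phases are scheduled, whatever shortest paths are selected.*

**Proof.** Select a token of group $i$ in a phase $\tau\equiv q$, and assume that all earlier moves were scheduled. By Lemmas 3(a) and 4 and by (1), the other start nodes are at least $U$ farther from $t$ than $s_q$ is. Only exit arcs to $s_q$ are therefore relevant. The thin arcs on a path through the sponge have total cost between $-8$ and $8$. Hence a shortest path uses an exit of the lowest rank that can be reached.

If $\tau>0$, the token starts at the near end of $g(i,\tau-1)$. If this edge is assigned in phase $\tau$, it is assigned to a group of higher rank than $i$. So no thin arc leaves the starting node, and any relevant exit there has higher rank than the exit of $i$. The path thus goes first to $y_i$.

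Suppose that $i$ has positive rank, and call the groups of lower rank *done*. A done group occupies only the near end of its current edge, and that edge joins two done groups. Consequently, no hop leads from a group that is not done to one that is, and no last leg from a group that is not done reaches the exit of a done group. The lowest exit within reach is therefore that of $i$. Since $i$ points to a done group, this exit can be reached only by the scheduled route, and the far end is unoccupied.

Suppose that $i\in L_q$. No group pointed to a member of $L_q$ in the previous phase, so the only hop that the path can use is from the chain member to the hub across $g'_q$. It costs 1, and a last leg to an exit of rank 0 costs at least $-1$. Without a hop, the paths from $y_i$ to the two exits of rank 0 are the scheduled route, of length $-1$, and a leg through one end, of length 0. The scheduled route is thus the shortest. Its far end is unoccupied, because its edge was not assigned in the previous phase. □

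## 5. The lower bounds

It remains to choose the parameters. A counter has $96k+1$ nodes besides $t$ and at most $480k+33$ arcs, including overflow arcs. Its supply is $(32k+1)\Delta$ plus the number of its unit arcs. The supply of a sponge is $\Delta$ times the number of its tokens, plus the number of its thin arcs.

Let $n$ be large and $n\le\kappa\le m/17$. Use the first sponge with

$$\Delta=m,\qquad k=\lfloor n/600\rfloor,\qquad M=\lfloor(\kappa-2)/32\rfloor-k .$$

The sponge has $512M\le16\kappa$ thin arcs, and there are fewer than $\Delta$ arcs of capacity 1 altogether. The total supply therefore lies between $(\kappa-32)\Delta$ and $\kappa\Delta$. Bring it up to exactly $\kappa\Delta$ with 33 further nodes, each of which has a supply less than $\Delta$ and only an overflow arc. These nodes are not active while the scaling factor is $\Delta$.

The network has $96k+O(1)\le n$ nodes and at most $16\kappa+480k+O(1)\le16\kappa+n\le m$ arcs. Isolated nodes and extra overflow arcs make these numbers exactly $n$ and $m$. As long as no flow reaches $t$, the scaling factor is $\Delta$. By Lemmas 4 and 5, no flow reaches $t$ in phases $0,\dots,2^k-2$. We have proved the following.

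**Theorem 1.** *Let $n$ be sufficiently large, and let $m$ and $\kappa$ be integers with $n\le\kappa\le m/17$. There is a feasible network with $n$ nodes, $m$ arcs (multiple arcs allowed), capacities in $\{1,5,\infty\}$, nonnegative integral costs of $O(n)$ bits and $B=\kappa m$, on which every execution of GJ($\kappa$) performs at least $2^{\lfloor n/600\rfloor}-1$ phases before any flow reaches the sink.*

Now fix $0<\varepsilon<1$, and let $n\le\kappa\le(1-\varepsilon)m$. Use the second sponge with

$$\Delta=m,\qquad r=\lceil4/\varepsilon\rceil,\qquad k=\lfloor\varepsilon n/5000\rfloor,\qquad M=\left\lfloor\frac{\kappa-128k-5}{2r+2}\right\rfloor .$$

It has $(2r+6)M\le(1+\varepsilon/2)\kappa\le(1-\varepsilon/2)m$ thin arcs. For large $n$, the other arcs number at most $1920k+O(r)\le\varepsilon m/2$, and the nodes number $384k+O(r)\le n$. The total supply falls short of $\kappa\Delta$ by less than $(2r+2)\Delta$. We place the difference on $2r+3$ inactive nodes and pad the network as before. Lemmas 4 and 6 then give the following.

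**Theorem 2.** *Fix $0<\varepsilon<1$. Let $n$ be sufficiently large, and let $m$ and $\kappa$ be integers with $n\le\kappa\le(1-\varepsilon)m$. There is a network of the kind described in Theorem 1, and an order of selecting active nodes, for which GJ($\kappa$) performs at least $2^{\lfloor\varepsilon n/5000\rfloor}-1$ phases before any flow reaches the sink.*

Finally, consider the algorithm *without arc excess*, in which a push moves $\min\{\Delta,u_f(v,w)\}$ units directly from $e(v)$ to $e(w)$. Keep $\kappa=4m+2n$. Suppose that nodes are selected in *passes*, where a pass starts one augmentation, in any order, from each node that is active when the pass begins. A first-in first-out queue is an example.

Take a single counter with $U=2$ and $\Delta=6$. Add one node, with only an overflow arc, whose supply brings $B$ to $6\kappa$. Augmentations from this node do not affect the counter. A node that reverses a thin arc now keeps the $\Delta-u$ units that it would have recovered at the end of a phase. It is not selected again in the same pass, and none of the other augmentations in Lemma 4 passes through it or ends at it. The induction in that lemma therefore applies with passes in place of phases, and yields the following.

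**Theorem 3.** *For every $k\ge1$ there is a feasible network with multiple arcs, $n=96k+3$, $m=O(n)$, $B=O(n)$, capacities in $\{1,5,\infty\}$ and nonnegative integral costs of $O(n)$ bits, with the following property. If GJ($4m+2n$) is run without arc excess and nodes are selected in passes, then its first phase has at least $2^k-1$ augmentations.*

None of these theorems depends on how ties between shortest paths are broken. The lower bounds therefore survive a small perturbation of the costs that makes all shortest paths unique, and are not a form of degenerate cycling.

The results concern modifications of one algorithm, and do not bound the complexity of the minimum cost network flow problem itself. They leave open whether some selection rule keeps GJ($\kappa$) polynomial for $\kappa$ between $m/17$ and $(1-\varepsilon)m$. They also leave open whether a rule that does not work in passes, such as selecting the node of largest excess, can dispense with arc excess.
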